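\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tG}{\widetilde{G}}

\title{Edge Exchangeable Graphs:\\ Short Proofs of Connectedness and Gaussianity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the graph grown by sampling edges independently from a fixed distribution on pairs of distinct natural numbers. We give short proofs of two theorems of Eriksson: the criterion for this graph to be connected from some time on, and the asymptotic normality of its vertex count when the criterion holds and the variance of the associated urn scheme diverges. The first follows from a last-exit argument, and the second from cutting the edges in half one at a time. A further argument removes connectedness from the second theorem, provided that one normalizes by the standard deviation of the Poissonized vertex count.
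\end{abstract}

\section{Introduction}

\subsection{Model}

Fix a probability measure $\mu$ on the set $\mathbb{N}_2$ of two-element subsets of $\mathbb{N}$, and write $\mu_e$ for the mass of $e$.

\begin{definition}
Let $e_1,e_2,\ldots$ be independent samples from $\mu$. The graph $G_n$ has edges $e_1,\ldots,e_n$ and vertex set $V_n:=e_1\cup\cdots\cup e_n$, with $V_0:=\emptyset$.
\end{definition}

\begin{definition}
Let $N(t)$ be a unit rate Poisson process, independent of the samples. The Poissonized graph is $\tG_t:=G_{N(t)}$, and its vertex set is $\tV_t:=V_{N(t)}$.
\end{definition}

By Poisson splitting, the edges of $\tG_t$ arrive according to independent Poisson processes with rates $\mu_e$. These are therefore the two processes studied in \cite{Eriksson}.

\subsection{Contributions}

We reprove the two principal results of \cite{Eriksson}, Theorems 9 and 14 there, under their original hypotheses. No lemma of that paper is assumed, and the only limit theorem we quote is Lindeberg's, for independent indicators. Three steps of the original argument are replaced.

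\begin{itemize}
\item The connectedness criterion was obtained from exact joint probabilities, the Kochen--Stone lemma and Kolmogorov's zero-one law. We use one first moment inequality, Lemma \ref{last}.
\item Gaussianity was obtained from a state-dependent coupling with an urn process, defined through a list of cases. We use one identity about a single edge at a fixed time, Lemma \ref{cut}.
\item De-Poissonization took five lemmas and a comparison of distribution functions. We use one $L^1$ estimate, Lemma \ref{depoisson}.
\end{itemize}

The single-edge identity also shows that connectedness is not needed for Gaussianity (Theorem \ref{general}). It is enough that the variance of $|\tV_t|$ diverges, if this variance is used for the normalization. We do not revisit the result of \cite{Eriksson} on essential completeness, whose proof is already a direct use of the Borel--Cantelli lemmas.

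\subsection{Structure}

Section \ref{prelim} fixes notation. Section \ref{conn} proves the connectedness criterion. Section \ref{gauss} proves Gaussianity in the connected regime, with the de-Poissonization estimate proved in Appendix \ref{app}. Section \ref{beyond} contains the extension, on which nothing else depends.

\subsection{Motivation}

Edge exchangeable graphs model networks that are observed one interaction at a time, so the vertex count is the number of individuals discovered so far. It is harder to analyze than the number of distinct edges because one sample can reveal two individuals at once. The series $\sum_e\mu_e/M_e$, defined below, is the expected number of samples that do so. Our proofs explain why it governs both theorems. Its divergence prevents any such sample from being the last, and its terms bound the error made in treating the endpoints of an edge as independent.

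\subsection{Related Work}

\subsubsection{Previous Work on the Model}

The model is due to Crane and Dempsey \cite{CraneDempsey} and to Cai, Campbell and Broderick \cite{CCB}. Janson \cite{Janson} studied its vertex and edge counts and asked, in his Problem 6.9, whether the vertex count is asymptotically normal. Eriksson \cite{Eriksson} proved this in the connected regime, and lists the general question as open in \cite{Unseen}.

The closest work is \cite{Eriksson}, which has the only earlier proofs of Theorems \ref{connected} and \ref{clt} known to us. From it we keep the reduction of connectedness to edges that bring two new vertices, and the idea of comparing with independent urns in total variation. The quantity $c_e$ below and the bound $c_e\le\mu_e/M_e$ appear in its Proposition 17, where they are used to compare variances.

\subsubsection{Origins of the Methods}

Lemma \ref{last} adapts the last-exit argument from the recurrence theory of random walks; see \cite{Durrett}. Changing one variable at a time is Lindeberg's replacement method \cite{Lindeberg}. That small covariances force near independence for positively associated variables is a principle of Newman \cite{Newman}. His inequality would give another route to the continuous time half of Theorem \ref{clt}, but we do not use it. The Cauchy--Schwarz step in Appendix \ref{app} comes from the de-Poissonization of urn schemes \cite{Dutko,GHP} and is also used in \cite{Eriksson}. Deleting the edges at a vertex, as we do in Section \ref{beyond}, is standard in applications of Stein's method to isolated vertices \cite{BKR}.

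\section{Preliminaries and Notation}\label{prelim}

The \textbf{support} of $\mu$ is the graph formed by the edges with $\mu_e>0$. All sums over $e$ run over these edges. For a vertex $i$ and an edge $e=\{i,j\}$ put
\[
M_i:=\sum_{f\ni i}\mu_f,\qquad M_e:=M_i+M_j-\mu_e,\qquad \Sigma:=\sum_e\frac{\mu_e}{M_e}.
\]
Thus $M_i$ and $M_e$ are the probabilities that a sample contains $i$ and that it meets $e$. Note that $M_i\le 1$ and $\sum_iM_i=2$. We take $0^0=1$.

A property holds \textbf{eventually forever} if it holds at all sufficiently large times. Almost surely $\tG_t$ passes through the same sequence of graphs as $G_n$, so one is eventually forever connected exactly when the other is.

Let $U_t$ be the random subset of $\mathbb{N}$ that contains each $i$ independently with probability $1-\ex^{-tM_i}$. It is the set of occupied urns at time $t$ when urn $i$ receives balls at rate $M_i$. Since $i\in\tV_t$ with the same probability, we may write
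\begin{gather*}
m(t):=\E|U_t|=\E|\tV_t|\le 2t,\\
\sigma_i^2(t):=\ex^{-tM_i}(1-\ex^{-tM_i}),\qquad \sigma^2(t):=\sum_i\sigma_i^2(t)=\Var[|U_t|].
\end{gather*}
By Lindeberg's theorem \cite{Durrett}, standardized sums of independent indicators are asymptotically normal when their variance tends to infinity. Hence, if $\sigma(t)\to\infty$,
\begin{equation}\label{urn}
\frac{|U_t|-m(t)}{\sigma(t)}\to\mathcal{N}(0,1).
\end{equation}
Convergence to $\mathcal{N}(0,1)$ is always meant in distribution.

\section{Connectedness}\label{conn}

Call step $n$ \textbf{fresh} if $e_n\cap V_{n-1}=\emptyset$, and denote this event by $A_n$. Step $n$ is fresh when the earlier samples all miss $e_n$, so
\begin{equation}\label{mean}
\sum_{n\ge1}P(A_n)=\sum_e\sum_{n\ge1}\mu_e(1-M_e)^{n-1}=\Sigma.
\end{equation}
Let $L\in\{1,2,\ldots,\infty\}$ be the supremum of the fresh steps.

\begin{lemma}\label{last}
Almost surely, $L<\infty$ if $\Sigma<\infty$, and $L=\infty$ if $\Sigma=\infty$.
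\end{lemma}

\begin{proof}
The first claim follows from (\ref{mean}). For the second, define $L_n$ like $L$, but from the shifted sequence $e_{n+1},e_{n+2},\ldots$. Then $L_n$ has the law of $L$ and is independent of $A_n$. A fresh step after $n$ remains fresh when the first $n$ samples are forgotten, so $L\le n+L_n$. Hence, for every positive integer $k$,
\[
P(A_n)\,P(L\le k)=P(A_n,\ L_n\le k)\le P(n\le L\le n+k).
\]
At most $k+1$ of the events on the right can occur together, so summing over $n$ gives
\[
\sum_{n\ge1}P(A_n)\,P(L\le k)\le k+1.
\]
If $\Sigma=\infty$, then (\ref{mean}) forces $P(L\le k)=0$ for every $k$.
\end{proof}

\begin{theorem}[{\cite[Theorem 9]{Eriksson}}]\label{connected}
If the support of $\mu$ is connected and $\Sigma<\infty$, then almost surely $G_n$ and $\tG_t$ are eventually forever connected. Otherwise, almost surely they are not.
\end{theorem}

\begin{proof}
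Almost surely the edges that are ever sampled are exactly those of the support. If the support is disconnected, then so is $G_n$ once two of its components have been sampled. If $\Sigma=\infty$, there are infinitely many fresh steps, and each one after the first leaves the graph disconnected.

In the remaining case $L<\infty$. Every edge after step $L$ meets a vertex already present, so for $n\ge L$ every component of $G_n$ meets $V_L$. Finitely many edges of the support suffice to join up the finite set $V_L$. From the time they have all been sampled, $G_n$ is connected.
\end{proof}

\section{Gaussianity}\label{gauss}

At a fixed time $t>0$, each edge $e$ is present in $\tG_t$ independently with probability $p_e:=1-\ex^{-t\mu_e}$. Vertices are dependent only because the two endpoints of an edge consult the same coin. We give them separate coins, one edge at a time. The change is visible only if no other edge covers either endpoint.

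To be precise, give each edge $e=\{i,j\}$ of the support three coins $\xi_e,\xi_{e,i},\xi_{e,j}$ with success probability $p_e$, all coins being independent. While $e$ is \textbf{whole}, both endpoints consult $\xi_e$. Once $e$ is \textbf{cut}, $i$ consults $\xi_{e,i}$ and $j$ consults $\xi_{e,j}$. A vertex is \textbf{covered} if it consults at least one successful coin.

List the edges of the support as $f_1,f_2,\ldots$. Let $S_k$ be the set of covered vertices when exactly $f_1,\ldots,f_k$ are cut, and let $S_\infty$ be this set when all edges are cut. These sets are almost surely finite, $S_0$ has the law of $\tV_t$, and $S_\infty$ has the law of $U_t$. Moreover,
\begin{equation}\label{tail}
P(S_k\ne S_\infty)\le 3t\sum_{l>k}\mu_{f_l}\to0\qquad(k\to\infty).
\end{equation}
If the support is finite, the sequence simply ends at $S_\infty$. Put
\[
c_e=c_e(t):=(1-\ex^{-t\mu_e})\,\ex^{-tM_e}.
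\]

\begin{lemma}\label{cut}
Let $e=f_k=\{i,j\}$, and let $R$ be the set of vertices covered at stage $k$ when the coins of $e$ are ignored. For every bounded function $F$ of a finite subset of $\mathbb{N}$,
\[
\E F(S_{k-1})-\E F(S_k)=c_e\,\E[\Delta\mid i,j\notin R],
\]
where $\Delta:=F(R\cup\{i,j\})-F(R\cup\{i\})-F(R\cup\{j\})+F(R)$.
\end{lemma}

\begin{proof}
Write $p=p_e$ and condition on $R$, which is independent of the coins of $e$. Both $S_{k-1}$ and $S_k$ arise by adding one of $\{i,j\},\{i\},\{j\},\emptyset$ to $R$. The respective probabilities are
\[
\big(p,\ 0,\ 0,\ 1-p\big)\qquad\text{and}\qquad\big(p^2,\ p(1-p),\ p(1-p),\ (1-p)^2\big).
\]
Their difference is $p(1-p)\,(1,-1,-1,1)$, so the left side of the identity equals $p(1-p)\,\E\Delta$. If $i\in R$ or $j\in R$, then $\Delta=0$. Finally, each other edge meeting $e$ contributes exactly one coin consulted by $i$ or $j$. Therefore $P(i,j\notin R)=\ex^{-t(M_e-\mu_e)}$, and $p(1-p)P(i,j\notin R)=c_e$.
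\end{proof}

\begin{corollary}\label{tv}
The total variation distance between the laws of $\tV_t$ and $U_t$ is at most $2\sum_ec_e(t)$. If $\Sigma<\infty$, it tends to zero as $t\to\infty$.
\end{corollary}

\begin{proof}
If $F$ is an indicator function, then $|\Delta|\le2$. Summing Lemma \ref{cut} over $k$ and using (\ref{tail}) gives the bound. Each $c_e(t)$ tends to zero, and $c_e(t)\le t\mu_e\ex^{-tM_e}\le\mu_e/M_e$, so the limit follows by dominated convergence.
\end{proof}

Discrete time is handled by the next lemma, proved in Appendix \ref{app}.

\begin{lemma}\label{depoisson}
If $\sigma(n)\to\infty$, then $\E\big||\tV_n|-|V_n|\big|=o(\sigma(n))$.
\end{lemma}

\begin{theorem}[{\cite[Theorem 14]{Eriksson}}]\label{clt}
Suppose that $\tG_t$ is almost surely eventually forever connected and that $\sigma(t)\to\infty$. Then
\[
\frac{|\tV_t|-\E|\tV_t|}{\sigma(t)}\to\mathcal{N}(0,1)
\qquad\text{and}\qquad
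\frac{|V_n|-\E|V_n|}{\sigma(n)}\to\mathcal{N}(0,1).
\]
\end{theorem}

\begin{proof}
Theorem \ref{connected} gives $\Sigma<\infty$. By Corollary \ref{tv} we may then replace $U_t$ by $\tV_t$ in (\ref{urn}), which is the first limit. By Lemma \ref{depoisson}, the difference of the two displayed variables at $t=n$ tends to zero in $L^1$, which gives the second.
\end{proof}

\section{Gaussianity without Connectedness}\label{beyond}

When $\Sigma=\infty$ the cuts need not be negligible. We show that their only asymptotic effect is on the variance. For $e=\{i,j\}$, the indicators of $i\in\tV_t$ and $j\in\tV_t$ have covariance $\ex^{-tM_e}-\ex^{-t(M_i+M_j)}=c_e$. Hence
\begin{equation}\label{var}
s^2(t):=\Var[|\tV_t|]=\sigma^2(t)+2\sum_ec_e(t).
\end{equation}
Let $h_e:=t(M_e-\mu_e)$ be the expected number of samples up to time $t$ that share exactly one vertex with $e$.

\begin{lemma}\label{weight}
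For every $\mu$ and $t$ we have $\sum_ec_e(1+h_e)\le8\sigma^2$. In particular, $\sigma^2\le s^2\le17\sigma^2$.
\end{lemma}

\begin{proof}
Write $x_i=tM_i$ and $y_e=t\mu_e$, so that $c_e=\ex^{-h_e}\ex^{-y_e}(1-\ex^{-y_e})$. Assign each edge $e$ to an endpoint $i$ with the smaller $x_i$. Then $h_e\ge2(x_i-y_e)$. Using $1+h\le4\ex^{h/4}$ and $1-\ex^{-y}\le2(1-\ex^{-y/2})$, we get
\[
c_e(1+h_e)\le4\ex^{-3(x_i-y_e)/2}\ex^{-y_e}(1-\ex^{-y_e})\le8\ex^{-3x_i/2}(\ex^{y_e/2}-1).
\]
The function $y\mapsto\ex^{y/2}-1$ is superadditive on $[0,\infty)$, and $\sum_{e\ni i}y_e=x_i$. So the edges assigned to $i$ contribute at most $8\ex^{-x_i}(1-\ex^{-x_i/2})\le8\sigma_i^2$. Sum over $i$, and use (\ref{var}) for the last claim.
\end{proof}

\begin{theorem}\label{general}
Let $\mu$ be any probability measure on $\mathbb{N}_2$ such that $s(t)\to\infty$, or equivalently $\sigma(t)\to\infty$. Then
\[
\frac{|\tV_t|-\E|\tV_t|}{s(t)}\to\mathcal{N}(0,1)
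\qquad\text{and}\qquad
\frac{|V_n|-\E|V_n|}{s(n)}\to\mathcal{N}(0,1).
\]
\end{theorem}

\begin{proof}
For real $\theta$ with $|\theta|\le1$, let $z=\exp(\sqrt{-1}\,\theta)$ and $\phi_k=\E z^{|S_k|}$. With $e=f_k=\{i,j\}$ and $F(S)=z^{|S|}$, Lemma \ref{cut} reads
\[
\phi_{k-1}-\phi_k=c_e(z-1)^2\,\E[z^{|R|}\mid i,j\notin R].
\]

Form $R'\subset S_k$ in the same way as $R$, but with every coin consulted by $i$ or $j$ forced to fail. By independence, $R'$ has the law of $R$ given $i,j\notin R$. A vertex of $S_k\setminus R'$ is either $i$, or $j$, or shares the successful coin of a whole edge with one of them. Thus $\E|S_k\setminus R'|\le2+h_e$, and the conditional expectation above is within $|\theta|(2+h_e)$ of $\phi_k$.

Since $0\le c_e\le1$, we also have $1+c_e(z-1)^2=\ex^{-c_e\theta^2}+O(c_e|\theta|^3)$. So, for an absolute constant $C$,
\[
\big|\phi_{k-1}-\ex^{-c_e\theta^2}\phi_k\big|\le C|\theta|^3c_e(1+h_e).
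\]
The factors $\ex^{-c_e\theta^2}$ are at most one, so the errors add when we iterate. By (\ref{tail}) and Lemma \ref{weight},
\begin{equation}\label{char}
\Big|\phi_0-\exp\Big(-\theta^2\sum_ec_e\Big)\phi_\infty\Big|\le8C|\theta|^3\sigma^2.
\end{equation}

Fix $u\in\mathbb{R}$, take $\theta=u/s(t)$ and let $t\to\infty$. The right side of (\ref{char}) tends to zero. Since $|\theta\sigma|\le|u|$ and the characteristic functions in (\ref{urn}) converge uniformly on bounded sets,
\[
\exp(-\sqrt{-1}\,\theta m(t))\,\phi_\infty=\ex^{-\theta^2\sigma^2/2}+o(1).
\]
Together with (\ref{var}) and (\ref{char}), this yields
\[
\exp(-\sqrt{-1}\,\theta m(t))\,\phi_0=\ex^{-\theta^2s^2/2}+o(1)=\ex^{-u^2/2}+o(1).
\]
This is the first limit. The second follows from Lemma \ref{depoisson}, as $s\ge\sigma$.
\end{proof}

\begin{remark}
Theorem \ref{general} answers Janson's question in the setting of \cite{Eriksson}, where $\mu$ is a fixed measure on $\mathbb{N}_2$ and both the hypothesis and the normalization refer to a Poissonized variance. We do not compare $s^2(n)$ with $\Var[|V_n|]$. Nor do we treat the loops, blips and hyperedges that the general model of \cite{Janson} allows.
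\end{remark}

\appendix
\section{De-Poissonization}\label{app}

\begin{proof}[Proof of Lemma \ref{depoisson}]
Write $N=N(n)$, so that $\tV_n=V_N$. One of $V_N$ and $V_n$ contains the other, so conditioning on $N$ gives
\[
\E\big||V_N|-|V_n|\big|=\sum_i\E\big|(1-M_i)^N-(1-M_i)^n\big|.
\]
Fix $i$ with $M:=M_i>0$, and put $a=1-M$ and $b=\ex^{-M}$. Then $\E a^N=b^n$, and
\[
\Var[a^N]=\ex^{-2nM}(\ex^{nM^2}-1)\le M\ex^{-2nM}(\ex^{nM}-1)=M\sigma_i^2(n),
\]
where the inequality is convexity of the exponential together with $M\le1$. Also $0\le b-a\le M^2/2$ and $b\le1$, so
\[
0\le b^n-a^n\le(b-a)\sum_{l\ge0}a^l\le M/2.
\]
The $i$th term is therefore at most $M_i/2+\sqrt{M_i}\,\sigma_i(n)$. Bound $\sqrt{M_i}\,\sigma_i(n)$ by $1$ for $i\le K$, and apply the Cauchy--Schwarz inequality to the remaining terms:
\[
\E\big||V_N|-|V_n|\big|\le1+K+\sigma(n)\Big(\sum_{i>K}M_i\Big)^{1/2}.
\]
Divide by $\sigma(n)$, let $n\to\infty$, and then let $K\to\infty$.
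\end{proof}

\end{document}
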